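# SELLING A STOCK AT THE ULTIMATE MAXIMUM: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Let $Z$ be a geometric Brownian motion with constant drift $\mu\in\mathbb R$ and volatility $\sigma>0$, and let $M_T$ be its maximum over a finite interval $[0,T]$. Du Toit and Peskir solved the optimal prediction problems

$$V_1=\inf_{0\le\tau\le T}\mathsf E\Big(\frac{M_T}{Z_\tau}\Big)\quad\text{and}\quad V_2=\sup_{0\le\tau\le T}\mathsf E\Big(\frac{Z_\tau}{M_T}\Big),$$

where $\tau$ ranges over stopping times of $Z$. We give short proofs of both of their theorems for all $\mu$ and $\sigma$. In the first problem with $0<\mu<\sigma^2$, this includes the continuity of the optimal boundary, the formula for the value function, and the characterization of the boundary as the only continuous solution to a Volterra equation above a specified curve. The argument uses a two-sided bound on the cost of waiting for a short time, and it never differentiates the value function. In the second problem, a tangent line and time reversal give the "bang–bang" rule for all drifts at once, with uniqueness when $\mu\ne\sigma^2/2$.

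**1. Introduction.** The holder of a stock must sell it by a deadline $T>0$, and the sale will be judged against the highest price reached up to that deadline. Suppose that the price solves

$$dZ_t=\mu Z_t\,dt+\sigma Z_t\,dB_t,\tag{1.1}$$

where $B$ is a standard Brownian motion, and put $M_t=\max_{0\le s\le t}Z_s$. The two ways of forming a ratio lead to the problems

$$V_1=\inf_{0\le\tau\le T}\mathsf E(M_T/Z_\tau),\tag{1.2}$$

$$V_2=\sup_{0\le\tau\le T}\mathsf E(Z_\tau/M_T).\tag{1.3}$$

Questions of this kind go back to [7]. Both problems were solved by du Toit and Peskir [6], and (1.3) was solved for part of the range of $\mu$ in [15]. In (1.2) one sells at once if $\mu\le0$ and at the deadline if $\mu\ge\sigma^2$. For the drifts in between, one sells when $M_t/Z_t$ reaches a curve determined by an integral equation (Theorem 1). In (1.3) one sells at once if $\mu\le\sigma^2/2$ and at the deadline otherwise (Theorem 2). Our aim is to prove these results by simpler means.

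The proof of Theorem 1 in [6] passes through a parabolic free-boundary problem. It requires interior regularity of the value function, smooth fit, normal reflection, and a change-of-variable formula with local time on curves. Liu and Privault [11] removed the explicit calculations from its first part by a martingale argument, which we repeat in Lemma 1, but their integral equation still relies on smooth fit and normal reflection. We need none of these four ingredients. The inequalities (3.11) below give the integral representation directly, and the finiteness and continuity of the boundary are then read off from it.

The averaging used in that step is the classical device of approximate Laplacians [12]. Related results on the compensator of a Snell envelope appear in [8, 9], and a derivation of the premium formula for the American put through semimartingale local time appears in [3]. Our uniqueness argument is a shortened form of Peskir's argument from [13], which is also used in [4, 6].

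Theorem 2 was simplified and extended to convex rewards by Allaart [1, 2]. He proves the key inequality, (4.5) below, by splitting according to the sign of the terminal value, reversing time in one part, and comparing the two parts through joint densities or a coupling. We obtain it from a single tangent line. The passage from this inequality to the theorem follows the comparison of drifts in [6], arranged so that both signs of the drift are handled together.

A PDE treatment of the two problems is given in [5], and a further "bang–bang" principle in [16]. We have not consulted the full texts of these two papers, and the comparisons above do not cover them.

**2. Formulation of the problem.** Let $B=(B_t)_{t\ge0}$ carry its augmented natural filtration $(\mathcal F_t)$. For $\nu\in\mathbb R$ write $B^\nu_t=B_t+\nu t$ and $S^\nu_t=\max_{0\le s\le t}B^\nu_s$. The initial price cancels in both ratios, so we take $Z_0=1$. Then $Z=e^{\sigma B^\lambda}$ and $M=e^{\sigma S^\lambda}$, where $\lambda=(\mu-\sigma^2/2)/\sigma$. As in [6], "increasing" and "decreasing" are meant in the weak sense.

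For $x\ge0$ define

$$X^x_s=x\vee S^\lambda_s-B^\lambda_s.$$

This is continuous in $(s,x)$ and increasing in $x$. It dominates $x-B^\lambda_s$, with equality until it first reaches zero. Note that $M_s/Z_s=e^{\sigma X^0_s}$.

Given a bounded stopping time $\tau$, we mark with a hat the processes built from the Brownian motion $\hat B_s=B_{\tau+s}-B_\tau$, which is independent of $\mathcal F_\tau$. Splitting the maximum at $\tau$ gives

$$x\vee S^\lambda_{\tau+s}-B^\lambda_\tau=X^x_\tau\vee\hat S^\lambda_s,\qquad X^x_{\tau+s}=X^x_\tau\vee\hat S^\lambda_s-\hat B^\lambda_s.\tag{2.1}$$

The second identity shows that $X$ is strong Markov.

Recall that for $u>0$ the pair $(B^\lambda_u,S^\lambda_u)$ has a density that is strictly positive on $\{(z,m)\mid m>z\vee0\}$, and that

$$F(u,x):=\mathsf P(S^\lambda_u\le x)=\Phi\Big(\frac{x-\lambda u}{\sqrt u}\Big)-e^{2\lambda x}\,\Phi\Big(\frac{-x-\lambda u}{\sqrt u}\Big)\tag{2.2}$$

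for $x\ge0$, where $\Phi$ is the standard normal distribution function. These facts follow from the reflection principle and Girsanov's theorem (see [10], Sections 2.8 and 3.5). In particular, $X^x_u$ has a strictly positive density on $(0,\infty)$.

For $t\le T$ and $x\ge0$ set

$$G(t,x)=\mathsf E\big(e^{\sigma(x\vee S^\lambda_{T-t})}\big),\tag{2.3}$$

$$H(t,x)=\mathsf E\Big(\big(\sigma^2I(S^\lambda_{T-t}\le x)-\mu\big)\,e^{\sigma(x\vee S^\lambda_{T-t})}\Big),\tag{2.4}$$

$$V(t,x)=\inf_{0\le\tau\le T-t}\mathsf E\big(G(t+\tau,X^x_\tau)\big).\tag{2.5}$$

We allow negative $t$, which corresponds to a longer horizon. By (2.1) we have $\mathsf E(M_T/Z_\tau)=\mathsf E(G(\tau,X^0_\tau))$ for every stopping time $\tau\le T$. Thus (1.2) is the problem (2.5) started at $(0,0)$.

The function $G$ is continuous, and $H=\sigma^2e^{\sigma x}F(T-t,x)-\mu G$ is continuous except at $(T,0)$. When $t$ is bounded below, $G$ and $|H|$ are at most a constant times $e^{\sigma x}$. Moreover, $X^x_s\le x+2\max_{r\le s}|B^\lambda_r|$, and this maximum has all exponential moments. These bounds justify our uses of dominated convergence and Fubini's theorem.

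LEMMA 1 (cf. [11], Lemma 4.3). *For $t\le T$, $x\ge0$ and every stopping time $\tau\le T-t$,*

$$\mathsf E\big(G(t+\tau,X^x_\tau)\big)=G(t,x)+\mathsf E\int_0^\tau H(t+s,X^x_s)\,ds.\tag{2.6}$$

PROOF. We have $G(t,x)=e^{\sigma x}+\sigma\int_x^\infty e^{\sigma z}(1-F(T-t,z))\,dz$. By (2.2), $G$ is $C^{1,2}$ for $t<T$ and $G_x=\sigma e^{\sigma x}F(T-t,x)$. Hence $H=\sigma G_x-\mu G$.

Evaluate these functions along $(t+s,X^x_s)$ for $s<T-t$. Itô's formula gives $dG=dA-G_x\,dB$ with $A$ continuous and of finite variation, and so

$$d(ZG)=Z\,(dA-H\,ds)+Z\,(\sigma G-G_x)\,dB.$$

On the other hand, (2.1) shows that $Z_s\,G(t+s,X^x_s)=\mathsf E(e^{\sigma(x\vee S^\lambda_{T-t})}\mid\mathcal F_s)$ is a martingale. Therefore $dA=H\,ds$. The integrated form of $dG=H\,ds-G_x\,dB$ extends to $s=T-t$ by continuity. Its stochastic integral is a martingale because $0\le G_x\le\sigma e^{\sigma x}$, and optional sampling gives (2.6). □

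**3. The infimum problem.** The solution is expressed through the functions

$$J(t,x)=\mathsf E\big(G(T,X^x_{T-t})\big),\qquad K(t,x,s,z)=\mathsf E\big(H(t+s,X^x_s)\,I(X^x_s>z)\big).$$

Its form is decided by the integrand in (2.4). When $S^\lambda_{T-t}=m$, this integrand equals

$$(\sigma^2-\mu)\,e^{\sigma x}\ \text{ if } m\le x,\qquad -\mu\,e^{\sigma m}\ \text{ if } m>x.\tag{3.1}$$

If $\mu\le0$, then $H\ge0$. If $\mu\ge\sigma^2$, then $H<0$ for $t<T$.

If $0<\mu<\sigma^2$, then (3.1) is decreasing in $m$ and increasing in $x$, and it increases strictly from $x$ to $x'>x$ whenever $m\le x'$. Hence $H$ is increasing in $t$ and strictly increasing in $x$. Also $H(t,x)\to\infty$ as $x\to\infty$. It follows that $h(t)=\min\{x\ge0\mid H(t,x)\ge0\}$ is finite and decreasing, that $h(T)=0$, and that

$$H(t,x)<0\ \text{ for } x<h(t),\qquad H(t,x)>0\ \text{ for } x>h(t).\tag{3.2}$$

Since $H$ is continuous at all the points in (3.2), the function $h$ is continuous.

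THEOREM 1 ([6], Theorem 1). *Let $D=\{(t,x)\in[0,T]\times\mathbb R_+\mid V(t,x)=G(t,x)\}$. For every $(t,x)\in[0,T]\times\mathbb R_+$, the stopping time*

$$\tau_D=\inf\{s\in[0,T-t]\mid(t+s,X^x_s)\in D\}$$

*is optimal in (2.5). Moreover, $V_1=V(0,0)$ and the following statements hold.*

(i) *If $\mu\le0$, then $D=[0,T]\times\mathbb R_+$ and $V=G$.*

(ii) *If $\mu\ge\sigma^2$, then $D=\{T\}\times\mathbb R_+$ and $V=J$.*

(iii) *If $0<\mu<\sigma^2$, then $D=\{(t,x)\mid x\ge b(t)\}$ for a continuous decreasing function $b:[0,T]\to\mathbb R_+$ with $b(T)=0$, and*

$$V(t,x)=J(t,x)-\int_0^{T-t}K(t,x,s,b(t+s))\,ds.\tag{3.3}$$

*Among continuous functions on $[0,T]$ that dominate $h$, the function $b$ is the unique solution to*

$$J(t,b(t))=G(t,b(t))+\int_0^{T-t}K(t,b(t),s,b(t+s))\,ds,\qquad 0\le t\le T.\tag{3.4}$$

*The stopping time $\inf\{t\in[0,T]\mid M_t/Z_t\ge e^{\sigma b(t)}\}$ is optimal in (1.2).*

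PROOF. Put $W=V-G\le0$, and extend $W$ and $H$ by zero to $t>T$. Throughout the proof we let $D=\{W=0\}$ and $C=\{W<0\}$, with no restriction on $t$. For $y=(t,x)$ we write $Y_s=(t+s,X^x_s)$ and indicate the starting point by $\mathsf E_y$.

1. *Optimality of $\tau_D$.* By Lemma 1,

$$W(y)=\inf_\tau\,\mathsf E_y\int_0^\tau H(Y_s)\,ds,\tag{3.5}$$

where the constraint $\tau\le T-t$ may be kept or dropped. Therefore

$$|W(t,x)-W(t',x')|\le\mathsf E\int_0^\infty\big|H(t+s,X^x_s)-H(t'+s,X^{x'}_s)\big|\,ds,$$

and $W$ is continuous by dominated convergence.

We now use the basic existence theorem of optimal stopping ([14], Corollary 2.9). For a continuous strong Markov process on a finite horizon, it states that the first entry time to $\{V=G\}$ is optimal, provided that $G$ and $V$ are continuous and the supremum of $|G|$ along the process is integrable. Thus $\tau_D$ attains the infimum in (2.5) and (3.5).

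Statements (i) and (ii) follow from (3.5) and the sign of $H$. From now on let $0<\mu<\sigma^2$.

2. *The boundary.* Let $t\le t'\le T$ and $x\le x'$. Any $\tau\le T-t'$ is admissible at both $(t,x)$ and $(t',x')$, and $H(t+s,X^x_s)\le H(t'+s,X^{x'}_s)$ for $s\le\tau$. So $W$ is increasing in both variables. For $t\le T$ it follows that $(t,x)\in D$ exactly when $x\ge b(t)$, where $b:(-\infty,T]\to[0,\infty]$ is decreasing and $b(T)=0$.

Since $D$ is closed, $b$ is right-continuous. If $H(y)<0$, then a small deterministic $\tau$ in (3.5) gives $W(y)<0$. Hence $b\ge h$.

If $x>b(t)$ and $t'\ge t$, then $W(t',\cdot)$ vanishes on $[b(t),\infty)$ and is bounded in absolute value by $|W(t,0)|$. As $X^x_\varepsilon\ge x-B^\lambda_\varepsilon$, we get

$$\mathsf E\,|W(t',X^x_\varepsilon)|\le|W(t,0)|\;\mathsf P\big(B^\lambda_\varepsilon>x-b(t)\big)=o(\varepsilon)\qquad(\varepsilon\downarrow0).\tag{3.6}$$

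3. *The integral representation.* For a Borel function $c$ of time with values in $[0,\infty]$, set

$$H^c(t,x)=H(t,x)\,I(x<c(t)),\qquad W^c(y)=\mathsf E_y\int_0^{T-t}H^c(Y_s)\,ds.\tag{3.7}$$

For every stopping time $\rho\le T-t$, the strong Markov property gives

$$W^c(y)=\mathsf E_y\Big(\int_0^\rho H^c(Y_s)\,ds+W^c(Y_\rho)\Big).\tag{3.8}$$

Since $X^x_s$ has no atoms for $s>0$, Lemma 1 with $\tau=T-t$ gives

$$W^c(t,x)=J(t,x)-G(t,x)-\int_0^{T-t}K(t,x,s,c(t+s))\,ds.\tag{3.9}$$

Thus (3.3) is the assertion that $W=W^b$.

To prove it, let $\Delta_\varepsilon(y)=\varepsilon^{-1}\big(W(y)-\mathsf E_yW(Y_\varepsilon)\big)$ for $0<\varepsilon\le1$. By the Markov property, and because $W$ is continuous and vanishes from time $T$ on,

$$\begin{aligned}\mathsf E_y\int_0^{T-t}\Delta_\varepsilon(Y_s)\,ds&=\frac1\varepsilon\int_0^\infty\big(\mathsf E_yW(Y_s)-\mathsf E_yW(Y_{s+\varepsilon})\big)\,ds\\&=\frac1\varepsilon\int_0^\varepsilon\mathsf E_yW(Y_s)\,ds\longrightarrow W(y)\end{aligned}\tag{3.10}$$

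as $\varepsilon\downarrow0$. We will pass to the limit on the left-hand side using

$$\frac1\varepsilon\,\mathsf E_y\int_0^{\varepsilon\wedge\tau_D}H(Y_s)\,ds\ \le\ \Delta_\varepsilon(y)\ \le\ \frac1\varepsilon\,\mathsf E_y\int_0^\varepsilon H(Y_s)\,ds.\tag{3.11}$$

For the upper bound, insert in (3.5) the first entry time to $D$ at or after $\varepsilon$. By the Markov property and Step 1, its cost is $\mathsf E_y\int_0^\varepsilon H(Y_s)\,ds+\mathsf E_yW(Y_\varepsilon)$. For the lower bound, split the cost of $\tau_D$ at time $\varepsilon$ to get

$$W(y)=\mathsf E_y\int_0^{\varepsilon\wedge\tau_D}H(Y_s)\,ds+\mathsf E_y\big(W(Y_\varepsilon)\,I(\tau_D>\varepsilon)\big).$$

The last term is at least $\mathsf E_yW(Y_\varepsilon)$ because $W\le0$. This proves (3.11).

Now let $t<T$. If $x<b(t)$, then $\tau_D>0$ because $C$ is open, so both bounds in (3.11) tend to $H(y)$. If $x>b(t)$, then $\Delta_\varepsilon(y)\to0$ by (3.6). Hence $\Delta_\varepsilon\to H^b$ off the graph of $b$, and for each $s>0$ the point $Y_s$ lies on that graph with probability zero.

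Finally, (3.11) bounds $|\Delta_\varepsilon(t,x)|$ by a constant times $e^{\sigma x}$, uniformly in $\varepsilon$ and in $t$ bounded below. Dominated convergence in (3.10) gives $W=W^b$.

4. *Finiteness and continuity of $b$.* By Step 3 and (3.8), for $t\le T$ and $\varepsilon>0$,

$$0\ge W(t-\varepsilon,x)=\mathsf E\int_0^\varepsilon H^b(t-\varepsilon+s,X^x_s)\,ds+\mathsf E\,W(t,X^x_\varepsilon).\tag{3.12}$$

Suppose that $b(t)=\infty$, so that $H^b=H$ in (3.12). Fix $\varepsilon$ and let $x\uparrow\infty$. The first term on the right tends to $\infty$ by monotone convergence, while the second is at least $W(t,0)$. This contradicts (3.12), so $b$ is finite.

Suppose next that $b(t)<x<b(t-)$, and let $\varepsilon\downarrow0$. In (3.12) we have $H^b=H$ whenever $s<\varepsilon$ and $X^x_s<b(t-)$. The first term is therefore $\varepsilon H(t,x)+o(\varepsilon)$, and the second is $o(\varepsilon)$ by (3.6). But $H(t,x)>0$, since $x>b(t)\ge h(t)$. This again contradicts (3.12), so $b$ is left-continuous and hence continuous.

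Setting $x=b(t)$ in (3.3) now gives (3.4).

5. *Uniqueness.* Let $c\ge h$ be a continuous solution to (3.4) on $[0,T]$. By (3.9), $W^c$ vanishes on the graph of $c$, and it also vanishes at time $T$. Apply (3.8) with $\rho$ the first time that $Y$ meets this graph, capped at $T-t$. If $x\ge c(t)$, we get $W^c(y)=0$. If $x<c(t)$, we get $W^c(y)=\mathsf E_y\int_0^\rho H(Y_s)\,ds$. In both cases $W^c(y)\ge W(y)$ by (3.5).

Fix $y=(0,x)$ with $x>b(0)\vee c(0)$, so that $W^c(y)=W(y)=0$. Let $\rho$ now be the first time that $Y$ meets the graph of $b$, capped at $T$. Since $W^c(Y_\rho)\ge W(Y_\rho)=0$, (3.8) yields

$$\int_0^T\mathsf E\big(H(s,X^x_s)\,I(s<\rho,\ X^x_s<c(s))\big)\,ds\le0.$$

Here $H(s,X^x_s)>0$ for $s<\rho$, by (3.2). If $0<s<T$ and $b(s)<c(s)$, then the event in the indicator has positive probability. Indeed, it occurs when $x-B^\lambda$ stays strictly above $b$ on $[0,s]$ and ends below $c(s)$, and these conditions define a nonempty open set of continuous paths from $x$. Thus $c\le b$ almost everywhere, and by continuity everywhere. It follows that

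$$0=W^b(y)-W^c(y)=\int_0^T\mathsf E\big(H(s,X^x_s)\,I(c(s)<X^x_s<b(s))\big)\,ds.$$

Since $H>0$ above $c$ and $X^x_s$ has a strictly positive density, $c=b$ almost everywhere, and hence everywhere.

The assertions about (1.2) follow on taking $(t,x)=(0,0)$ and recalling that $M_s/Z_s=e^{\sigma X^0_s}$. □

REMARK 1 (*Closed form of $H$*). In [6] the function $H$ is defined by an explicit formula. The proof above does not use it, but we check that the two definitions agree. Put $u=T-t>0$, $d_1=(x-\lambda u)/\sqrt u$, $d_2=(-x-\lambda u)/\sqrt u$ and $d_3=\sigma\sqrt u-d_1$. Since $2\mu=\sigma(\sigma+2\lambda)$, formula (3.1) of [6] reads

$$(\sigma^2-\mu)e^{\sigma x}\Phi(d_1)-\frac{\sigma^2}2e^{(\sigma+2\lambda)x}\Phi(d_2)-\Big(\mu+\frac{\sigma^2}2\Big)e^{\mu u}\Phi(d_3).$$

With $\varphi=\Phi'$ we have $e^{2\lambda x}\varphi(d_2)=\varphi(d_1)$ and $e^{\mu u}\varphi(d_3)=e^{\sigma x}\varphi(d_1)$. Hence this expression and our $H=\sigma G_x-\mu G$ both have the $x$-derivative

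$$\sigma e^{\sigma x}\Big((\sigma^2-\mu)\Phi(d_1)-\mu e^{2\lambda x}\Phi(d_2)+\frac{2\sigma}{\sqrt u}\varphi(d_1)\Big).$$

Both equal $(\sigma^2-\mu)e^{\sigma x}+o(1)$ as $x\to\infty$, so they coincide.

**4. The supremum problem.** Let $f(z)=e^{-\sigma z}$, so that $Z_\tau/M_T=f(S^\lambda_T-B^\lambda_\tau)$. We will compare different drifts along the same Brownian path. For $\nu\in\mathbb R$ write

$$R^\nu_t=S^\nu_t-B^\nu_t=\max_{0\le s\le t}\,(B_{t-s}-B_t-\nu s).\tag{4.1}$$

Then $S^\nu_t$ is increasing in $\nu$ and $R^\nu_t$ is decreasing in $\nu$. Each is strictly monotone where it is positive, since a positive maximum is attained at some $s>0$. As $(B_{t-s}-B_t)_{0\le s\le t}$ is a Brownian motion, (4.1) also shows that

$$R^\nu_t\overset{\text{law}}=S^{-\nu}_t.\tag{4.2}$$

THEOREM 2 ([6], Theorem 2). *For every stopping time $\tau$ with values in $[0,T]$,*

$$\mathsf E\big(e^{\sigma(B^\lambda_\tau-S^\lambda_T)}\big)\le\mathsf E\big(e^{\sigma(B^\lambda_T-S^\lambda_T)}\big)\qquad\text{if }\lambda\ge0,\tag{4.3}$$

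$$\mathsf E\big(e^{\sigma(B^\lambda_\tau-S^\lambda_T)}\big)\le\mathsf E\big(e^{-\sigma S^\lambda_T}\big)\qquad\text{if }\lambda\le0.\tag{4.4}$$

*Thus $\tau\equiv T$ is optimal in (1.3) when $\mu\ge\sigma^2/2$, and $\tau\equiv0$ is optimal when $\mu\le\sigma^2/2$. If $\mu\ne\sigma^2/2$, the optimal stopping time is almost surely unique.*

PROOF. Put $\nu=|\lambda|$.

1. *A tangent line.* We claim that for all $x\ge0$ and $u\ge0$,

$$\mathsf E f(x\vee S^{-\nu}_u)\le\mathsf E f(x\vee S^\nu_u-B^\nu_u).\tag{4.5}$$

Write $R=R^\nu_u$ and $Q=x\vee S^\nu_u-B^\nu_u=R+(x-S^\nu_u)^+$. The convex function $z\mapsto f(z)-f'(x)z$ is smallest at $x$. Its minimum over $[R,\infty)$ is therefore attained at $x\vee R=R+(x-R)^+$. Since $Q\ge R$, this gives

$$f(Q)-f(x\vee R)\ge-f'(x)\big((x-R)^+-(x-S^\nu_u)^+\big).$$

By (4.2), $R$ has the law of $S^{-\nu}_u$, and $S^{-\nu}_u\le S^\nu_u$. As $f'(x)<0$, the right-hand side has nonnegative mean. This proves (4.5).

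2. *Optimality.* Let $\tau\le T$ be a stopping time and put $u=T-\tau$. By (2.1) and monotonicity in the drift,

$$S^\lambda_T-B^\lambda_\tau=R^\lambda_\tau\vee\hat S^\lambda_u\ \ge\ R^\nu_\tau\vee\hat S^{-\nu}_u.\tag{4.6}$$

Also $R^\nu_T=R^\nu_\tau\vee\hat S^\nu_u-\hat B^\nu_u$, by (2.1) with drift $\nu$. Apply (4.5) conditionally on $\mathcal F_\tau$ with $x=R^\nu_\tau$, and then use (4.2). We obtain

$$\mathsf E f(S^\lambda_T-B^\lambda_\tau)\le\mathsf E f(R^\nu_\tau\vee\hat S^{-\nu}_u)\le\mathsf E f(R^\nu_T)=\mathsf E f(S^{-\nu}_T).\tag{4.7}$$

If $\lambda\ge0$, the third member is the right-hand side of (4.3). If $\lambda\le0$, the fourth is the right-hand side of (4.4).

3. *Uniqueness.* If $\tau$ is optimal, then equality holds throughout (4.7). Since $f$ is strictly decreasing, equality holds almost surely in (4.6).

Let $\lambda>0$. On $\{\tau<T\}$ the event $\{\hat S^{-\nu}_u>R^\nu_\tau\}$ has positive conditional probability given $\mathcal F_\tau$, and it makes (4.6) strict. Hence $\tau=T$ almost surely.

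Let $\lambda<0$. On $\{R^\lambda_\tau>0\}$ we have $R^\nu_\tau<R^\lambda_\tau$. There the event $\{\hat S^\lambda_u<R^\lambda_\tau\}$ has positive conditional probability, and it makes (4.6) strict. Hence $R^\lambda_\tau=0$ almost surely, so that $B^\lambda_\tau=S^\lambda_\tau\ge0$. Optional sampling gives $\lambda\,\mathsf E\tau=\mathsf E B^\lambda_\tau\ge0$, and therefore $\tau=0$ almost surely. □

REMARK 2 (*Inequalities for the infimum problem*). Theorem 3 of [6] gives the counterparts of (4.3) and (4.4) for (1.2). For every stopping time $\tau\le T$, one has $\mathsf E(M_T/Z_\tau)\ge\mathsf E(M_T/Z_T)$ if $\mu\ge\sigma^2$, and $\mathsf E(M_T/Z_\tau)\ge\mathsf E(M_T/Z_0)$ if $\mu\le0$. Both follow from Lemma 1 and the sign of (3.1).
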